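\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Example}{Example}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Hmin}{H_{\min}}

\begin{document}

\title{Sparse Linear Transformations for Extracting Randomness from Independent Bits:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou and Bruck showed that a random binary matrix of density $p=\omega(\frac{\log n}{n})$, $p\leq\frac12$, extracts any fixed fraction less than one of the min-entropy of $n$ independent bits, when that min-entropy is linear in $n$. We give a short proof of this theorem. It views the source as a random set of fair coins among fixed bits, and checks, one column at a time, that the corresponding rows of the matrix have full rank. No Fourier analysis, collision probability or sum over Hamming weights is needed. For independent bits of min-entropy $H$, output length $m\leq H$ and any density $0<p\leq\frac12$, the proof bounds the expected statistical distance from uniform by $me^{-p(H-m)}$. It also applies to bit-fixing sources with linear dependencies and to injective linear images of independent sources.
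\end{abstract}

\begin{IEEEkeywords}
Randomness Extraction, Independent Sources, Sparse Random Matrices, Rank.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{P}{hysical} sources of randomness are usually biased, and their output has to be processed before use. One of the cheapest ways to process a sequence $X\in\{0,1\}^n$ is to multiply it, over $\mathbb{F}_2$, by an $n\times m$ matrix $M$. The quality of the output $Y=XM$ is measured by its statistical distance from the uniform distribution,
$$\rho(Y)=\frac12\sum_{y\in\{0,1\}^m}\bigl|P[Y=y]-2^{-m}\bigr|.$$
The cost of computing $Y$ grows with the number of ones in $M$, so sparse matrices are of particular interest.

Zhou and Bruck \cite[Theorem 1]{ZB} proved that, for independent bits with min-entropy linear in $n$, a random matrix of density $\omega(\frac{\log n}{n})$ (and at most $\frac12$) extracts almost all of that min-entropy. Their proof uses the Fourier transform to bound $\rho(Y)$ by the sum of the biases of all parities of $Y$. It then groups the parities by Hamming weight and treats small and large weights separately, the small ones through a derivative estimate.

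Bogdanov and Guo \cite[Theorem 1]{BG} obtained a stronger theorem, valid for every source of a given min-entropy. They pass from statistical distance to collision probability, expand the latter as a binomial sum, and estimate this sum in three ranges, using H\"older's inequality and the entropy bound for binomial coefficients. Related second-moment estimates appear in model counting \cite{ZCSE}. These calculations can be shortened if one accepts a linear loss of entropy, but they still go through a moment bound, the formula for the bias of a parity, and a division into cases by weight.

The purpose of this paper is to prove the theorem of Zhou and Bruck without any of these steps. A biased bit can be generated by sometimes tossing a fair coin and otherwise writing down a constant. The output is then exactly uniform whenever the rows of $M$ that multiply the fair coins have rank $m$. A union bound over the $m$ columns controls the rank, and one use of concavity turns the number of fair coins into the min-entropy. Both the decomposition and the rank estimate are known, as we explain in Section \ref{sec:linear}. Our contribution is the observation that together they give the theorem, with an explicit bound at every length.

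Section \ref{sec:linear} contains the rank estimate, and Section \ref{sec:results} states the results. Section \ref{sec:independent} proves the main theorem; its entire proof consists of that section and Lemma \ref{lem:rank}. Sections \ref{sec:fixing} and \ref{sec:subspace} adapt the argument to bit-fixing and linear-subspace sources. Section \ref{sec:limits} examines the assumptions on the parameters, and Section \ref{sec:conclusion} concludes.

\section{Linear Transformations}
\label{sec:linear}

Consider first a perfect input: a sequence $U$ of $d$ independent fair coins, multiplied by a $d\times m$ matrix $B$. The product $UB$ is uniform on the row space of $B$. Hence, for any constant vector $c$, the output $UB+c$ is uniform on $\{0,1\}^m$ if $\rank B=m$, and it has $\rho\geq\frac12$ otherwise.

We call a binary matrix \emph{$p$-random} if its entries are independent and each equals $1$ with probability $p$. Throughout, $0<p\leq\frac12$, so an entry takes any prescribed value with probability at most $1-p$.

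\begin{Lemma}\label{lem:rank}
A $p$-random $d\times m$ matrix $B$, with $d\geq0$, satisfies
$$P[\rank B<m]\leq\sum_{j=0}^{m-1}(1-p)^{d-j}.$$
\end{Lemma}

\begin{IEEEproof}
We may assume $d\geq m$, since otherwise the term $j=d$ equals $1$. Fix the first $j$ columns. Their span $V$ has dimension at most $j$, so there are $j$ coordinates whose values determine a vector of $V$. Reveal these $j$ entries of column $j+1$. For that column to lie in $V$, each of its other $d-j$ entries must take a prescribed value, which has probability at most $(1-p)^{d-j}$. If $\rank B<m$, this happens for some $0\leq j<m$.
\end{IEEEproof}

The argument just given is standard in random matrix theory. It is due to Odlyzko \cite{Odl}; see \cite[Lemma 2.3 and Corollary A.6]{NP} for essentially the same statement. The link between rank and exact uniformity is also classical, and underlies linear resilient functions \cite{CGHFRS} and coset coding \cite{OW}.

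The decomposition of a biased bit that we use has several precedents. In wiretap coding it appears as the reduction of a binary symmetric channel to an erasure channel, for example in the work of Liu, Liang, Poor and Spasojevi\'c \cite{LLPS,LPSL}. In extractor theory, Kamp, Rao, Vadhan and Zuckerman \cite{KRVZ} analyze independent sources through convex combinations of simpler sources. Pathegama and Barg \cite[Lemma 4.4]{PB} bound the R\'enyi divergence of a noisy linear code from uniform by the performance of its dual on an erasure channel, using inequalities of Samorodnitsky. For statistical distance, the elementary inequality (\ref{eq:mixture}) below plays the same role. None of these results is assumed in our proofs.

\section{Source Models and Main Results}
\label{sec:results}

The models below are taken from \cite{ZB}. In each of them the source is fixed first, and $M$ is drawn independently of it. The distance $\rho(XM)$ is computed for each fixed $M$, so it is a random variable depending on $M$. The min-entropy of $X$ is
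$$\Hmin(X)=-\log_2\max_x P[X=x].$$

\subsection{Independent Sources}

An independent source is a sequence $X=x_1x_2\ldots x_n$ of independent bits. Their probabilities are arbitrary and need not be equal.

\begin{Theorem}\label{thm:main}
Suppose that $X\in\{0,1\}^n$ is an independent source with min-entropy $H\geq m$, and that $M$ is a $p$-random $n\times m$ matrix with $0<p\leq\frac12$. Then
\begin{equation}\label{eq:main}
E_M[\rho(XM)]\leq\sum_{j=0}^{m-1}(1-p)^{H-j}\leq me^{-p(H-m)}.
\end{equation}
In particular, if $p=\omega(\frac{\log n}{n})$ and $H-m=\Omega(n)$, then $\rho(XM)\to0$ in probability as $n\to\infty$.
\end{Theorem}

\subsection{Bit-Fixing Sources}

In a bit-fixing source, $k$ of the bits are independent fair coins, and the others are constants or linear functions of these $k$ bits. Such a source has the form $ZA+b$, where $Z$ is uniform on $\{0,1\}^k$, $A$ is a $k\times n$ matrix of rank $k$, and $b$ is constant.

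\begin{Theorem}\label{thm:fixing}
Suppose that $X$ has this form with $k\geq m$, and that $M$ is a $p$-random $n\times m$ matrix with $0<p\leq\frac12$. Then
$$P_M[\rho(XM)\neq0]\leq me^{-p(k-m)}.$$
The bound tends to $0$ if $p=\omega(\frac{\log n}{n})$ and $k-m=\Omega(n)$.
\end{Theorem}

\subsection{Linear-Subspace Sources}

The linear-subspace sources considered here are the images of independent sources under injective linear maps.

\begin{Theorem}\label{thm:subspace}
Theorem \ref{thm:main} remains true for $X=ZA$, where $Z\in\{0,1\}^k$ is an independent source and $A$ is a fixed $k\times n$ matrix of rank $k$.
\end{Theorem}

\subsection{Comments}

These statements recover Theorems 1, 5 and 6 of \cite{ZB}, in the following sense. The hypothesis on the output length is printed there as $m/\Hmin(X)<1$. The proof in \cite{ZB} takes $m=\Theta(n)$, which is a hypothesis of its Lemma 6, and it uses a ratio bounded away from $1$ to absorb a factor $(1+\epsilon)^n$. Without such conventions the printed statement is false, as Section \ref{sec:limits} shows. Together they imply our condition $H-m=\Omega(n)$.

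The bound (\ref{eq:main}) gives more, since it tends to $0$ whenever $p(H-m)-\ln m\to\infty$. For instance, an entropy loss of $(2\ln n)/p$ suffices, and this is $o(n)$ when $p=\omega(\frac{\log n}{n})$.

\section{Independent Sources}
\label{sec:independent}

We first find the fair coins inside an independent source.

\begin{Lemma}\label{lem:coins}
An independent source $X$ with min-entropy $H$ can be generated by drawing a random set $S$ of positions, tossing independent fair coins at the positions in $S$, and writing fixed values elsewhere, in such a way that
$$E_S\bigl[(1-p)^{|S|}\bigr]\leq(1-p)^{H}\quad\text{for all }0<p\leq\tfrac12.$$
\end{Lemma}

\begin{IEEEproof}
Let $a_i$ be a most likely value of $x_i$, and write its probability as $2^{-h_i}$. Then $0\leq h_i\leq1$ and $\sum_i h_i=H$. Put each $i$ in $S$ independently with probability $q_i=2(1-2^{-h_i})$, and use the value $a_i$ when $i\notin S$. The resulting bits are independent, and the $i$th differs from $a_i$ with probability $q_i/2=1-2^{-h_i}$, as required. Since $t\mapsto t^{h_i}$ is concave,
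$$1-pq_i=(1-2p)\cdot1^{h_i}+2p\cdot\bigl(\tfrac12\bigr)^{h_i}\leq(1-p)^{h_i}.$$
Multiplying over $i$ gives the claim, because $E_S[(1-p)^{|S|}]=\prod_i(1-pq_i)$.
\end{IEEEproof}

This expectation is exactly what arises when Lemma \ref{lem:rank} is averaged over $d=|S|$.

\medskip
\noindent\textbf{Theorem \ref{thm:main}.} \emph{Suppose that $X\in\{0,1\}^n$ is an independent source with min-entropy $H\geq m$, and that $M$ is a $p$-random $n\times m$ matrix with $0<p\leq\frac12$. Then (\ref{eq:main}) holds. In particular, if $p=\omega(\frac{\log n}{n})$ and $H-m=\Omega(n)$, then $\rho(XM)\to0$ in probability as $n\to\infty$.}
\medskip

\begin{IEEEproof}
Generate $X$ as in Lemma \ref{lem:coins}, and let $M_S$ consist of the rows of $M$ indexed by $S$. Given $M$ and $S$, we have $XM=UM_S+c$ with $U$ uniform and $c$ constant. This is uniform if $\rank M_S=m$, and has distance at most $1$ from uniform in any case. So, by the triangle inequality, every fixed $M$ satisfies
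\begin{equation}\label{eq:mixture}
\rho(XM)\leq P_S[\rank M_S<m].
\end{equation}
For fixed $S$, the matrix $M_S$ is $p$-random. Averaging (\ref{eq:mixture}) over $M$ and applying Lemma \ref{lem:rank} and then Lemma \ref{lem:coins}, we obtain
\begin{align*}
E_M[\rho(XM)]&\leq E_S\Bigl[\sum_{j=0}^{m-1}(1-p)^{|S|-j}\Bigr]\\
&\leq\sum_{j=0}^{m-1}(1-p)^{H-j}\leq me^{-p(H-m)}.
\end{align*}
Under the asymptotic assumptions, $p(H-m)=\omega(\log n)$ while $m\leq n$. The bound therefore tends to $0$, and Markov's inequality gives convergence in probability.
\end{IEEEproof}

\section{Bit-Fixing Sources}
\label{sec:fixing}

The rank estimate survives multiplication by a fixed matrix with independent rows.

\begin{Lemma}\label{lem:rankA}
If $A$ is a fixed $d\times n$ matrix of rank $d$ and $M$ is a $p$-random $n\times m$ matrix, then
$$P[\rank AM<m]\leq\sum_{j=0}^{m-1}(1-p)^{d-j}.$$
\end{Lemma}

\begin{IEEEproof}
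Again we may assume $d\geq m$. Fix the first $j$ columns of $M$, and let $V$ be the span of the first $j$ columns of $AM$. Column $j+1$ of $AM$ lies in $V$ exactly when column $j+1$ of $M$ lies in $\{v:Av\in V\}$. This subspace has dimension at most $n-d+j$, so its vectors are determined by some $n-d+j$ coordinates. Once those entries are revealed, the other $d-j$ must take prescribed values, which has probability at most $(1-p)^{d-j}$. Now sum over $j$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:fixing}]
The output $XM=Z(AM)+bM$ is uniform whenever $\rank AM=m$. Apply Lemma \ref{lem:rankA} with $d=k$, and bound each term by $e^{-p(k-m)}$.
\end{IEEEproof}

\section{Linear-Subspace Sources}
\label{sec:subspace}

Here the fair coins are found in $Z$ instead of $X$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:subspace}]
The map $z\mapsto zA$ is injective, so $\Hmin(Z)=\Hmin(X)=H$. Generate $Z$ as in Lemma \ref{lem:coins}, and let $A_S$ consist of the rows of $A$ indexed by $S$. Given $M$ and $S$, we have $XM=UA_SM+c$ with $U$ uniform and $c$ constant. Hence
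$$\rho(XM)\leq P_S[\rank A_SM<m].$$
Since $A_S$ has rank $|S|$, the rest of the proof of Theorem \ref{thm:main} applies with Lemma \ref{lem:rankA} in place of Lemma \ref{lem:rank}.
\end{IEEEproof}

\section{Limits on the Parameters}
\label{sec:limits}

Nothing in this section is needed for the proofs above. We first show that the bare inequality $m/\Hmin(X)<1$ does not guarantee extraction. In both examples, $X$ consists of $k$ fair coins followed by zeros, so $\Hmin(X)=k$.

\begin{Example}
Take $m=\lfloor\sqrt n\rfloor$, $k=2m$ and $p=(\ln n)^2/n$. With probability $(1-p)^k\to1$, the first column of $M$ vanishes on the first $k$ rows, and then $\rho(XM)\geq\frac12$. So a fixed ratio below $1$ is not enough when the min-entropy is small.
\end{Example}

\begin{Example}\label{ex:gap}
Take $p=\frac12$, $k=n$ and $m=n-g$ for a constant $g\geq1$. The matrix has rank $m$ with probability $\prod_{j<m}(1-2^{j-n})\leq1-2^{-g-1}$. Thus $\rho(XM)\geq\frac12$ with probability at least $2^{-g-1}$, and a bounded entropy loss is not enough.
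\end{Example}

For $m=\Theta(n)$, a narrow range lies between Example \ref{ex:gap} and the bound (\ref{eq:main}): the loss $H-m$ may tend to infinity more slowly than $(\ln n)/p$. This range is outside the fixed-ratio regime of \cite{ZB}, but it is covered by \cite{BG}. For completeness, we note that Lemma \ref{lem:coins} reaches it too, if Lemma \ref{lem:rank} is replaced by the usual count of kernel vectors (compare \cite{BKW}).

\begin{Proposition}
The convergence in Theorem \ref{thm:main} also holds if $p=\omega(\frac{\log n}{n})$, $m=\Theta(n)$ and $H-m\to\infty$.
\end{Proposition}

\begin{IEEEproof}
Put $d=\lfloor(H+m)/2\rfloor$. Lemma \ref{lem:coins} with parameter $\frac12$ and Markov's inequality give $P[|S|<d]\leq2^{d-H}\to0$. By (\ref{eq:mixture}), it suffices to show that a $p$-random $d\times m$ matrix $B$ has rank $m$ with probability tending to $1$.

A column vector $u$ of weight $j$ satisfies $Bu=0$ with probability $t_j^d$, where
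$$t_j=\frac{1+(1-2p)^j}{2}\leq\frac{1+e^{-2pj}}{2}\leq e^{-\min(pj,1)/2}.$$
The last step uses monotonicity and the bound $e^{-x}\cosh x\leq e^{-x+x^2/2}\leq e^{-x/2}$ on $[0,1]$. At most $2^{m/2}$ vectors have weight $j\leq m/10$, because the binary entropy of $0.1$ is below $\frac12$. For these we use $t_j^d\leq e^{-pjd/2}+e^{-d/2}$, and for the others we use $t_j\leq(1+e^{-pm/5})/2$. Summing over $u\neq0$,
\begin{align*}
P[\rank B<m]\leq{}&\bigl[(1+e^{-pd/2})^m-1\bigr]+2^{m/2}e^{-d/2}\\
&+2^{m-d}(1+e^{-pm/5})^d.
\end{align*}
All three terms tend to $0$, since $m\leq d\leq n$, $pm=\omega(\log n)$ and $d-m\to\infty$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}

For independent bits, the extraction theorem of Zhou and Bruck reduces to the rank of a random submatrix. Once the fair coins of the source are exposed, a union bound over the columns and one concavity inequality give expected error at most $me^{-p(H-m)}$, for $m\leq H$ and $0<p\leq\frac12$. The same reasoning handles injective linear images of independent sources. We have not treated the results of \cite{ZB} on hidden Markov sources or on generator matrices of codes. For general correlated sources, where no such fair coins need exist, one still has the collision analysis of \cite{BG}.

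\end{document}
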